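# Nearly Tight Dimension Bounds for Box Embeddings of Directed Graphs with 0/1 Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary code box embeddings give each vertex a box and a 0/1 code that selects the coordinates in which the box is compared with others. Zhang, Boratko, Musco and McCallum proved that this model represents every directed graph, in a dimension that can be quadratic in the number $n$ of vertices. We show that, at any positive temperatures and for a suitable threshold, every loopless $k$-degenerate directed graph is represented with 0/1 codes in dimension

$$O\Big(k+\min\big\{\sqrt{k\log n},\ (\log n)^{2/3}\big\}\Big).$$

For 0/1 codes and $4\le k<n$, this is optimal in the worst case up to a factor $O(\log\log n)$. It is optimal up to a constant factor when $k\ge4$ is fixed, where the answer is $\Theta(\sqrt{\log n})$, and when $k\ge(\log n)^{2/3}$, where it is $\Theta(k)$.

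## 1 Introduction

In a box embedding, the direction of a one-way edge is decided by which of two boxes has larger volume. A directed cycle of such edges is therefore impossible. Zhang et al. [14] remove this obstacle by giving each vertex a binary code, so that different pairs of vertices compare volumes in different sets of coordinates. Their model, VBC-Box, represents every directed graph. However, their construction spends a separate dimension on each pair of vertices in the part of the graph responsible for its cycles.

We ask how many dimensions are really needed. We measure sparsity by degeneracy, which can be small even when some degrees are large. We keep the codes in $\{0,1\}$, so that a code is an actual choice of coordinates. Zhang et al. also permit fractional codes in $[0,1]$, although their constructions use only 0 and 1. Our upper bound holds under either convention. Our lower bounds are for 0/1 codes.

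The contributions are as follows.

1. We reduce the dimension, up to a factor of 3 and an additive $O(k)$, to a parameter that depends only on the one-way edges.
2. We bound this parameter from above. This improves both terms in the main capacity theorem of [14].
3. We prove lower bounds that match up to a factor $O(\log\log n)$ for $4\le k<n$. In particular, bounded degeneracy does not give bounded dimension with 0/1 codes.

## 2 Background

**Graphs.** A directed graph $G=(V,\mathcal E)$ is finite and loopless, and may contain both $(u,v)$ and $(v,u)$. An edge $(u,v)$ is *one-way* if $(v,u)\notin\mathcal E$. Two vertices are *neighbors* if an edge joins them in either direction. The graph is *$k$-degenerate* if its vertices can be ordered so that each has at most $k$ earlier neighbors. We write $\log$ for $\log_2$. All implied constants are absolute.

**Boxes.** Let $\mathrm{LSE}_t(a,b)=t\ln(e^{a/t}+e^{b/t})$. For intervals $x=(x^-,x^+)$ and $y=(y^-,y^+)$, the hard score and the Gumbel score at temperatures $\tau,\nu>0$ are

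$$F_{\rm Box}(x,y)=\frac{\max(\min(x^+,y^+)-\max(x^-,y^-),0)}{y^+-y^-},$$

$$F_{\text{G-Box}}(x,y)=\frac{\mathrm{LSE}_\nu\big(-\mathrm{LSE}_\tau(-x^+,-y^+)-\mathrm{LSE}_\tau(x^-,y^-),\,0\big)}{\mathrm{LSE}_\nu(y^+-y^-,0)}.$$

**Binary codes.** A $d$-dimensional VBC-Box embedding gives each vertex $u$ endpoint pairs $I_{u,1},\dots,I_{u,d}\in\mathbb R^2$ and a code $b_u\in\{0,1\}^d$. Its energy is

$$E(u,v)=-\sum_{i:\ b_{u,i}=b_{v,i}=1}\ln F_{\text{G-Box}}(I_{u,i},I_{v,i}).$$

It *represents* $G$ if there is a threshold $T>0$ such that, for all $u\ne v$,

$$E(u,v)<T\iff(u,v)\in\mathcal E.$$

For fixed temperatures, $\dim(G)$ denotes the least such $d$.

## 3 Existing Bounds on Representational Capacity

Boratko et al. [4] showed that boxes represent every directed acyclic graph of maximum degree $\Delta$ in dimension $O((\Delta+2)\log n)$. Zhang et al. [14, Theorem 7] showed that VBC-Box represents every directed graph in dimension $O(n^2)$.

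Their Theorem 8 combines the two. In the notation used in its proof, $V_F$ induces an acyclic subgraph of maximum degree $\Delta_F$, and $V_C$ is the set of endpoints of the remaining edges. The theorem gives

$$\dim(G)=O\big((\Delta_F+2)\log|V_F|+|V_C|^2\big).\tag{1}$$

The second term can have order $n^2$ even for a disjoint union of directed triangles.

## 4 Representational Capacity with 0/1 Codes

### 4.1 Separating Direction from Adjacency

**Definition 1.** The *orientation rank* $\rho(G)$ is the least $m\ge0$ for which there are $s_v\in\{0,1\}^m$ and $x_v\in\mathbb R^m$, for $v\in V$, such that

$$A(u,v):=\langle x_u,s_v\rangle-\langle x_v,s_u\rangle>0\quad\text{for every one-way edge }(u,v).$$

**Proposition 1.** *If $G$ is $k$-degenerate, then for all $\tau,\nu>0$,*

$$\rho(G)\le\dim(G)\le3\rho(G)+10k+8.$$

The proof is in Appendix A.

### 4.2 Dimensionality Bounds

Put $\mu(k,n)=\min\{\sqrt{k\log n},\ (\log n)^{2/3}\}$.

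**Theorem 1.** *Let $G$ be a $k$-degenerate directed graph on $n\ge2$ vertices, with $k\ge1$. For all $\tau,\nu>0$,*

$$\dim(G)=O\big(k+\mu(k,n)\big).$$

The proof is in Appendix B. Random codes allow a vertex to orient nearly all edges to its earlier neighbors by solving linear equations. The remaining edges are oriented by a second part of the code, which is chosen adaptively.

**Corollary 1.** *In the setting of (1),*

$$\dim(G)=O\big(\Delta_F+(\log|V_F|)^{2/3}+|V_C|\big).$$

*Proof.* Every vertex has at most $\Delta_F+|V_C|$ neighbors. Isolated vertices belong to no minimum feedback vertex set, so they lie in $V_F$, and $n\le|V_F|+|V_C|$. Apply Theorem 1. ∎

### 4.3 Limitations of 0/1 Codes

**Theorem 2.** *For all integers $4\le k<n$ there is a $k$-degenerate directed graph $G$ on $n$ vertices such that, for all $\tau,\nu>0$,*

$$\dim(G)=\Omega\Big(k+\sqrt{\log n}+\frac{\mu(k,n)}{\log\log n}\Big).$$

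The proof is in Appendix C. For $4\le k<n$, the two theorems give the following worst-case dimensions.

| Degeneracy | Dimension with 0/1 codes | Determined up to a factor |
|---|---|---|
| $k$ fixed | $\sqrt{\log n}$ | constant (depending on $k$) |
| $k\le(\log n)^{1/3}$ | $\sqrt{k\log n}$ | $O(\log\log n)$ |
| $(\log n)^{1/3}\le k\le(\log n)^{2/3}$ | $(\log n)^{2/3}$ | $O(\log\log n)$ |
| $k\ge(\log n)^{2/3}$ | $k$ | constant |

Taking $k=n-1$ shows that the worst case over all directed graphs is $\Theta(n)$.

## 5 Related Work

**Exact graph embeddings.** The closest work is [14], which builds on [4]. Our passage from hard boxes to Gumbel boxes follows Appendix B of [14]. Polynomial constructions for sparse sign matrices go back to Alon, Frankl and Rödl [1]. Chanpuriya et al. [5, 6] used them for graphs of bounded degree and bounded arboricity. Avdiukhin et al. [2] construct embeddings by solving linear systems along a degeneracy order. Appendix A uses both ideas. Recent bounds on boxicity [11] and on vector embeddings of reachability [9] concern models without binary codes.

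**Halfspaces and the discrete cube.** Lemma 1 is related to the binary perceptron, which asks whether random halfspaces contain a common vertex of the cube [7, 10]. Our setting has few constraints, but they are chosen adaptively and the failure probability must be superexponentially small.

The case $j=1$ of Lemma 2 resembles separation dimension [3], in which disjoint pairs must be separated along a coordinate axis. Lemma 4 replaces real vectors by a sequence of integer vectors at decreasing scales, in the spirit of Frank and Tardos [8]. It bounds the number of scales with the pigeonhole argument of Siegel's lemma.

## 6 Conclusion

For $4\le k<n$, we have determined the worst-case dimension of VBC-Box with 0/1 codes up to a factor $O(\log\log n)$, and up to a constant at both ends of the range. We have not closed the gap for intermediate $k$, and Theorem 2 does not cover $k\le3$. The results concern exact representability. They give no guarantee on margins, numerical precision or training.

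## References

[1] N. Alon, P. Frankl, V. Rödl. Geometrical realization of set systems and probabilistic communication complexity. FOCS, 1985.

[2] D. Avdiukhin, V. Chatziafratis, O. Fischer, G. Yaroslavtsev. Embedding dimension of contrastive learning and $k$-nearest neighbors. NeurIPS, 2024.

[3] M. Basavaraju, L. S. Chandran, R. Mathew, D. Rajendraprasad. Separation dimension of sparse graphs. arXiv:1404.4484.

[4] M. Boratko, D. Zhang, N. Monath, L. Vilnis, K. L. Clarkson, A. McCallum. Capacity and bias of learned geometric embeddings for directed graphs. NeurIPS, 2021.

[5] S. Chanpuriya, C. Musco, K. Sotiropoulos, C. E. Tsourakakis. Node embeddings and exact low-rank representations of complex networks. arXiv:2006.05592.

[6] S. Chanpuriya, R. A. Rossi, A. Rao, T. Mai, N. Lipka, Z. Song, C. Musco. Exact representation of sparse networks with symmetric nonnegative embeddings. arXiv:2111.03030.

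[7] J. Ding, N. Sun. Capacity lower bound for the Ising perceptron. arXiv:1809.07742.

[8] A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica 7, 1987.

[9] P. Gokhale, P. Indyk, Y. Liu, S. Silwal, T. C. Wang, H. Xu. Compact geometric representations of hierarchies. arXiv:2606.18520.

[10] J. H. Kim, J. R. Roche. Covering cubes by random half cubes, with applications to binary neural networks. J. Comput. Syst. Sci. 56, 1998.

[11] A. Majumder, R. Mathew. Boxicity, degeneracy, and maximum degree. arXiv:2612.15225.

[12] A. M. Odlyzko. On subspaces spanned by random selections of ±1 vectors. J. Combin. Theory Ser. A 47, 1988.

[13] M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18, 2013.

[14] D. Zhang, M. Boratko, C. Musco, A. McCallum. Modeling transitivity and cyclicity in directed graphs via binary code box embeddings. NeurIPS, 2022, with supplement.

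## A Reduction to Orientation Rank

This appendix proves the two inequalities of Proposition 1.

*Proof of the lower bound.* Take an embedding that represents $G$. Let $\ell_{u,i}=\ln\mathrm{LSE}_\nu(I_{u,i}^+-I_{u,i}^-,0)$. The numerator of the score is symmetric in its two intervals, so

$$E(v,u)-E(u,v)=\sum_i b_{u,i}b_{v,i}(\ell_{u,i}-\ell_{v,i}).$$

This equals $A(u,v)$ for $s_u=b_u$ and $x_{u,i}=b_{u,i}\ell_{u,i}$. On a one-way edge it is positive, because $E(u,v)<T\le E(v,u)$. ∎

*Proof of the upper bound.* We first use the hard score and concatenate four blocks of dimensions. They depend on a small parameter $\varepsilon>0$. In this proof only, constants in $O(\varepsilon^2)$ may depend on $G$.

Identify $V$ with $\{1,\dots,n\}$ in a degeneracy order, and let $N(v)$ be the set of earlier neighbors of $v$. Put $\kappa=k+1$. Fix a proper coloring $\chi:V\to\{1,\dots,\kappa\}$, and let $h_{uv}=\kappa-|\chi(u)-\chi(v)|\ge1$.

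**Block 1: directions.** Take vectors as in Definition 1. Replace each of their $\rho(G)$ coordinates, with scalar values $(s_u,x_u)$, by three dimensions in which the pair $(b_u,\ell_u)$ is

$$\big(1,(1-s_u)x_u\big),\qquad(s_u,x_u),\qquad(1-s_u,-x_u).$$

Over these three dimensions, $\sum b_ub_v\ell_u=x_us_v$. Give $u$ the intervals $[0,e^{\varepsilon\ell_{u,i}}]$. The block has energy $\varepsilon D(u,v)$, where

$$D(u,v)=\sum_i b_{u,i}b_{v,i}\max(\ell_{v,i}-\ell_{u,i},0)\ge0,\qquad D(v,u)-D(u,v)=A(u,v).$$

**A symmetric correction.** We construct a symmetric function $f$ such that, for all $u\neq v$,

$$D(u,v)+f(u,v)\ \begin{cases}<0&\text{if }(u,v)\in\mathcal E,\\>0&\text{otherwise.}\end{cases}\tag{2}$$

For a pair joined by a one-way edge, set $f=-(D(u,v)+D(v,u))/2$. For a pair joined in both directions, set $f=-1-D(u,v)-D(v,u)$. Then (2) holds for neighbors, and any positive value of $f$ will do for other pairs.

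For $v=1,\dots,n$ in turn, define a polynomial of degree at most $2k$ by

$$P_v(t)=Q_v(t)+M_v\prod_{u\in N(v)}(t-u)^2.$$

Here $Q_v$ interpolates the values $h_{uv}^2f(u,v)-P_u(v)$ at the points $u\in N(v)$. The number $M_v$ is so large that $P_u(v)+P_v(u)>0$ for every earlier non-neighbor $u$. The formula $f(u,v)=(P_u(v)+P_v(u))/h_{uv}^2$ now extends $f$ to all pairs and satisfies (2).

Listing the coefficients of $P_u$ and the powers $1,u,\dots,u^{2k}$ gives vectors $p_u,q_u\in\mathbb R^{4k+2}$ with

$$2\langle p_u,q_v\rangle=P_u(v)+P_v(u).$$

Append one coordinate that is zero in every $q_u$. Choose it in $p_u$ so that $\|p_u+q_u\|^2$ has the same value $R$ for all $u$. The vectors now have $r=4k+3$ coordinates, and the inner products above are unchanged.

**Block 2: inner products.** For each $i\le r$ use two dimensions, one for each choice of sign below. All codes equal 1, and $u$ receives the interval

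$$\big[\chi(u)-\kappa\mp\sqrt\varepsilon\,q_{u,i},\ \ \chi(u)\pm\sqrt\varepsilon\,p_{u,i}\big].$$

Its length is $\kappa\pm\sqrt\varepsilon(p_{u,i}+q_{u,i})$. If $\chi(u)<\chi(v)$ and $\varepsilon$ is small, the intervals of $u$ and $v$ meet in length $h_{uv}\pm\sqrt\varepsilon(p_{u,i}+q_{v,i})$. The energy of the block, in either direction, is therefore

$$2r\ln\frac{\kappa}{h_{uv}}+\varepsilon\frac{\|p_u+q_v\|^2}{h_{uv}^2}-\frac{\varepsilon R}{\kappa^2}+O(\varepsilon^2)
=\varepsilon f(u,v)+\gamma(u,\chi(v))+\gamma(v,\chi(u))+O(\varepsilon^2).$$

Here, for a color $a>\chi(u)$ and $h=\kappa-|a-\chi(u)|$, we define

$$\gamma(u,a)=r\ln\frac\kappa h-\frac{\varepsilon R}{2\kappa^2}+\frac{\varepsilon\|p_u\|^2}{h^2}.$$

For $a<\chi(u)$ we use the same formula with $q_u$ in place of $p_u$. These numbers stay bounded as $\varepsilon\to0$.

**Block 3: cancellation.** Use one dimension for each color $a$, with all codes equal to 1. Vertices of color $a$ receive $[0,1]$. Any other vertex $u$ receives the unit interval with right endpoint $\varepsilon^2e^{\gamma(u,a)}$.

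Between such a vertex $u$ and a vertex of color $a$, the energy in either direction is $2\ln(1/\varepsilon)-\gamma(u,a)$. Between two vertices not of color $a$ it is $O(\varepsilon^2)$. With $T=4\ln(1/\varepsilon)$, a pair of different colors thus receives

$$T-\gamma(u,\chi(v))-\gamma(v,\chi(u))+O(\varepsilon^2).$$

**Block 4: equal colors.** Use one more dimension for each color. Only vertices of that color have code 1, and their intervals are pairwise disjoint.

**The total energy.** Pairs of equal color are non-adjacent and have infinite energy. Every other pair has energy

$$T+\varepsilon\big(D(u,v)+f(u,v)\big)+O(\varepsilon^2).$$

By (2), for small $\varepsilon$ all edges lie strictly below $T$ and all non-edges strictly above it. The dimension is $3\rho(G)+2r+2\kappa=3\rho(G)+10k+8$.

Finally, multiply all endpoints by a factor tending to infinity. At fixed temperatures, each Gumbel score converges to the corresponding hard score. The finitely many strict inequalities therefore hold for the Gumbel energy once the factor is large enough. ∎

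## B Upper Bound on the Dimension

We first prove a lemma that supplies the adaptive part of the codes, and then deduce Theorem 1.

We use the following result [13, Corollary 3.1]. Let $X\in\mathbb R^m$ have independent coordinates with mean 0, variance 1 and subgaussian norm at most $K$. Then, for every subspace $W$ and every $t\ge0$,

$$\Pr\big(|\mathrm{dist}(X,W)-\sqrt{m-\dim W}|>t\big)\le2\exp(-ct^2/K^4),$$

where $c>0$ is absolute. Let $\xi=a-a'$, with $a,a'$ independent and uniform in $\{\pm1\}^m$. Taking $X=\xi/\sqrt2$ gives an absolute $c_0>0$ such that, for all large $m$,

$$\Pr\big(\mathrm{dist}(\xi,W)<\sqrt m/2\big)\le2^{-c_0m}\qquad\text{whenever }\dim W\le m/2.\tag{3}$$

For a subspace $U\subseteq\mathbb R^m$, let $\Gamma_U$ be the standard Gaussian law on $U$, conditioned on having norm at most $2\sqrt m$. By Markov's inequality, this conditioning increases probabilities by a factor of at most 2.

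**Lemma 1.** *There are constants $C_0,c_1>0$ with the following property. Let $j\ge1$ and $m\ge C_0j^2$. Let $g_1,\dots,g_j\in\mathbb R^m$ be adapted to a filtration $(\mathcal F_i)$. Suppose that, given $\mathcal F_{i-1}$, the vector $g_i$ has law $\Gamma_{U_i}$, where $U_i$ is an $\mathcal F_{i-1}$-measurable subspace of codimension at most $m/4$. Then, with probability at least $1-2^{-c_1m^2/j}$, some $z\in\{-1,0,1\}^m$ satisfies $\langle g_i,z\rangle>0$ for all $i$.*

*Proof.* Put $\delta=2^{-c_0m/j}$ and $p=\lfloor m/4\rfloor$. With $\xi$ as above and independent of the filtration, define

$$S_i=\{y:\ |\langle g_l,y\rangle|\le\delta\sqrt m\text{ for all }l\le i\},\qquad Z_i=\Pr\nolimits_\xi(\xi\in S_i).$$

We show that $Z_j$ is typically of order at most $\delta^j$, whereas failure forces it to be of order at least $\delta^{j-1}$, in both cases up to a factor $2^{O(j)}$.

*Step 1: a moment bound.* Condition on $\mathcal F_{i-1}$, and take independent copies $\xi_1,\dots,\xi_p$ of $\xi$. Let

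$$W_l=U_i^\perp+\mathrm{span}(\xi_1,\dots,\xi_{l-1}),$$

so that $\dim W_l\le m/2$. Fix the $\xi_l$, and let $g$ be an unconditioned standard Gaussian on $U_i$. Given $\langle g,\xi_1\rangle,\dots,\langle g,\xi_{l-1}\rangle$, the variable $\langle g,\xi_l\rangle$ is normal with standard deviation $\mathrm{dist}(\xi_l,W_l)$. If this distance is at least $\sqrt m/2$, the variable lies in $[-\delta\sqrt m,\delta\sqrt m]$ with probability at most $2\delta$. Hence

$$\mathbb E[Z_i^p\mid\mathcal F_{i-1}]\le2\,\mathbb E_{\xi_1,\dots,\xi_p}\prod_{l=1}^p\Big(2\delta\,\mathbf 1[\xi_l\in S_{i-1}]+\mathbf 1\big[\mathrm{dist}(\xi_l,W_l)<\sqrt m/2\big]\Big).$$

Integrate out $\xi_p,\dots,\xi_1$ in this order and apply (3). The right side is at most $2(2\delta Z_{i-1}+\delta^j)^p$. By Minkowski's inequality,

$$\|Z_i\|_{L^p}\le4\delta\|Z_{i-1}\|_{L^p}+2\delta^j.$$

Since $Z_0=1$, induction gives $\|Z_i\|_{L^p}\le(6\delta)^i$ for all $i\le j$.

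*Step 2: failure forces many collisions.* Fix $g_1,\dots,g_j$ for which no suitable $z$ exists. For $a\in\{\pm1\}^m$ define $n(a)\in\mathbb Z^j$ by

$$n_i(a)=\big\lfloor\langle g_i,a\rangle/(\delta\sqrt m)\big\rfloor.$$

If $n(a)-n(a')$ were a positive multiple of $(1,\dots,1)$, then $z=(a-a')/2$ would be suitable. So $n(a)$ is determined by the vector

$$n'(a)=\big(n_i(a)-n_{i+1}(a)\big)_{i<j}\in\mathbb Z^{j-1}.$$

As $\|g_i\|\le2\sqrt m$, we have $\mathbb E_a\|n(a)\|_1\le j(2/\delta+1)\le3j/\delta$. At least half of all $a$ therefore satisfy $\|n'(a)\|_1\le12j/\delta$. The number of integer vectors of at most this norm is at most

$$e^{12j}\sum_{y\in\mathbb Z^{j-1}}e^{-\delta\|y\|_1}\le e^{12j}(3/\delta)^{j-1}.$$

By Cauchy–Schwarz, there is an absolute constant $C_1$ such that

$$Z_j\ge\Pr_{a,a'}\big(n(a)=n(a')\big)\ge\tfrac14e^{-12j}(\delta/3)^{j-1}\ge C_1^{-j}\delta^{j-1}.$$

*Step 3: conclusion.* By Markov's inequality applied to $Z_j^p$, failure has probability at most $((6C_1)^j\delta)^p$. For large $C_0$, the assumption $m\ge C_0j^2$ gives $(6C_1)^j\le\delta^{-1/2}$ and $p\ge m/8$. The failure probability is then at most $\delta^{p/2}\le2^{-c_0m^2/(16j)}$. ∎

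*Proof of Theorem 1.* For a large constant $C$, put

$$L=\log n,\qquad j=\min\{k,\lceil L^{1/3}\rceil\},\qquad m=\big\lceil C(k+\sqrt{jL})\big\rceil.$$

Then $m=O(k+\mu(k,n))$ and $m\ge4k$. Since $j^3\le8L$, we also have $m\ge C_0j^2$. By Proposition 1, it suffices to show that $\rho(G)\le3m$.

Identify $V$ with $\{1,\dots,n\}$ in a degeneracy order. Let $N(v)$ now be the set of earlier vertices joined to $v$ by a one-way edge. For $u\in N(v)$, set $\sigma_{uv}=1$ if that edge is $(u,v)$, and $\sigma_{uv}=-1$ otherwise. We need $\sigma_{uv}A(u,v)>0$.

We construct vectors of the form

$$s_v=(c_v,z_v),\qquad x_v=(y_v,\lambda_vg_v),$$

with $c_v\in\{0,1\}^m$, $z_v\in\{-1,0,1\}^m$, $y_v,g_v\in\mathbb R^m$ and $\lambda_v>0$. To make the codes binary, write $z_v=z_v^+-z_v^-$ with $z_v^\pm\in\{0,1\}^m$. The vectors $(c_v,z_v^+,z_v^-)$ and $(y_v,\lambda_vg_v,-\lambda_vg_v)$ give the same $A$ in dimension $3m$.

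*Step 1: the vectors $c_v$.* Choose them independently and uniformly. Call $u\in N(v)$ *dependent for $v$* if

$$c_u\in\mathrm{span}\{c_{u'}:\ u'\in N(v),\ u'<u\},$$

and *independent for $v$* otherwise. A subspace of dimension at most $k$ projects injectively onto some $k$ coordinates, so it contains at most $2^k$ binary vectors [12]. The probability that more than $j$ vertices are dependent for a given $v$ is therefore at most

$$2^k\,2^{(k-m)(j+1)}\le2^{-jm/2}.$$

If $j=k$, this event is impossible. Otherwise $j^3\ge L$, so $jm\ge CL$ and the bound is less than $1/n$. We may thus fix the $c_v$ so that every $v$ has at most $j$ dependent vertices.

*Step 2: the vectors $z_v$ and $g_v$.* Process the vertices in order. Let $z_v$ be the lexicographically first vector in $\{-1,0,1\}^m$ satisfying

$$\sigma_{uv}\langle g_u,z_v\rangle>0\quad\text{for all }u\text{ dependent for }v.\tag{4}$$

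If there is none, set $z_v=0$. Then draw $g_v$ from $\Gamma_U$, where $U=\{z_u:u\in N(v)\}^\perp$. This subspace has codimension at most $k\le m/4$ and is determined by earlier draws.

Fix $v$, and list its dependent vertices as $u_1<\dots<u_{j'}$, with $j'\le j$. If $j'=0$, condition (4) is empty. Otherwise Lemma 1 applies to the vectors $\sigma_{u_iv}g_{u_i}$, because each $\Gamma_U$ is symmetric. For $\mathcal F_{i-1}$ we take the σ-field generated by all draws before $u_i$, and for $\mathcal F_{j'}$ the one generated by all draws. So (4) fails at $v$ with probability at most $2^{-c_1m^2/j}<1/n$. Fix an outcome in which (4) holds for all $v$.

*Step 3: the vectors $y_v$ and scales $\lambda_v$.* All $s_v$ are now fixed. For $u\in N(v)$ we have $g_v\perp z_u$, so

$$A(u,v)=\langle x_u,s_v\rangle-\langle y_v,c_u\rangle.$$

Choose $y_1,\lambda_1,y_2,\lambda_2,\dots$ in this order. Take $y_v$ to solve

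$$\langle y_v,c_u\rangle=\langle x_u,s_v\rangle-\sigma_{uv}\quad\text{for all }u\text{ independent for }v.$$

These $c_u$ are linearly independent, so a solution exists. It gives $A(u,v)=\sigma_{uv}$ for each such $u$.

Now let $u$ be dependent for $v$. Write $c_u=\sum_{u'}\alpha_{u'}c_{u'}$, where $u'<u$ ranges over vertices independent for $v$. Whichever solution $y_v$ is eventually taken,

$$A(u,v)=\lambda_u\langle g_u,z_v\rangle+\langle y_u,c_v\rangle-\sum_{u'}\alpha_{u'}\big(\langle x_{u'},s_v\rangle-\sigma_{u'v}\big).$$

Every term except the first is fixed before $\lambda_u$ is chosen. By (4), a sufficiently large $\lambda_u$ gives $\sigma_{uv}A(u,v)>0$ for all the finitely many $v$ for which $u$ is dependent. ∎

## C Lower Bounds on the Dimension

We first reduce the problem to covering certain subsets of the cube, then construct small covers, and finally prove Theorem 2.

We use the standard bound on the number of cells of a hyperplane arrangement, in the following form. For $N$ affine functions $f_i$ on a real vector space of dimension at most $r$, the number of distinct sets $\{i:f_i(y)>0\}$ is at most

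$$\sum_{t\le r}\binom Nt.\tag{5}$$

For $1\le r\le N$, this is at most $(eN/r)^r$.

Let $B=\{-1,0,1\}^d$. For $w_1,\dots,w_j\in\mathbb R^d$, define

$$\mathrm{cell}(w_1,\dots,w_j)=\{b\in B:\ \langle w_i,b\rangle>0\text{ for all }i\}.$$

**Definition 2.** A family $\mathcal H$ of subsets of $B$ is a *$j$-cover* if the following two conditions hold.

1. Every $H\in\mathcal H$ is disjoint from $-H$.
2. For all $w_1,\dots,w_j\in\mathbb R^d$ there are $\sigma\in\{\pm1\}^j$ and $H\in\mathcal H$ with $\mathrm{cell}(\sigma_1w_1,\dots,\sigma_jw_j)\subseteq H$.

The sets $\mathrm{cell}(w)$, for $w\in\mathbb R^d$, form a $j$-cover for every $j\ge1$. We call it the *halfspace cover*. By (5), it has at most $(3^d+1)^d\le4^{d^2}$ members.

**Lemma 2.** *If $1\le j\le d$ and there is a $j$-cover of size $M$, then some $4j$-degenerate directed graph with $2^{O(\log M+jd)}$ vertices has orientation rank greater than $d$.*

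*Proof.* Take $M+1$ disjoint groups of $2^d+2j$ vertices each. For every two groups, and every choice of $j$ disjoint ordered pairs in each of them, add a new vertex $v$. For each of the $2j$ chosen pairs $(u,u')$, add the edges $(u,v)$ and $(v,u')$.

All edges are one-way. Listing the new vertices last shows that the graph is $4j$-degenerate. It has at most $2(M+1)^2(2^d+2j)^{4j}$ vertices.

Suppose its orientation rank is at most $d$, and pad the vectors of Definition 1 with zeros to dimension $d$. If $s_u=s_{u'}$ and both $(u,v)$ and $(v,u')$ are edges, then

$$\langle x_u-x_{u'},s_v\rangle=A(u,v)+A(v,u')>0.\tag{6}$$

By repeated use of the pigeonhole principle, each group contains $j$ disjoint pairs $\{u,u'\}$ with $s_u=s_{u'}$. Reversing a pair negates $x_u-x_{u'}$. We can therefore order the pairs in each group so that the cell of their differences lies in a member of the cover.

Two groups receive the same member $H$. Let $v$ be the vertex attached to the pairs of the first group and to the reversed pairs of the second. By (6), both $s_v$ and $-s_v$ lie in $H$, a contradiction. ∎

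The next lemma concerns points near a subspace of low dimension. It finds a coordinate in which they can be large in only a small fraction of the orthants.

**Lemma 3.** *Let $r,h\ge1$ and $j\ge128rh$ be integers. Let $Z\subseteq\mathbb R^j$ be a finite set, all of whose points lie within Euclidean distance $1/(8j)$ of a subspace $W$ of dimension at most $r$. Then there is an index $i$ such that, for uniform $\sigma\in\{\pm1\}^j$,*

$$\Pr\big(\exists z\in Z:\ |z_i|\ge\tfrac12\text{ and }\sigma_lz_l>0\text{ for all }l\big)\le2^{-h}.$$

*Proof.* Put $s=128r$. For an index $i$ and a set $I$ of other indices, let

$$p(i,I)=\Pr\big(\exists z\in Z:\ |z_i|\ge\tfrac12\text{ and }\sigma_lz_l>0\text{ for all }l\in I\big).$$

Fix a set $J$ of $s$ indices. Let $Q(\sigma)$ be the set of $i\in J$ for which some $z\in Z$ has $|z_i|\ge1/2$ and $\sigma_lz_l>0$ for all $l\in J$. Since $\sigma_i$ is independent of the other signs,

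$$\Pr(i\in Q)\ge\tfrac12\,p(i,J\setminus\{i\}).$$

Add up one witness $z$ for each $i\in Q(\sigma)$. The sum is within distance $s/(8j)\le1/8$ of some $y\in W$. Hence $\sigma_ly_l\ge-1/8$ for $l\in J$, and $\sigma_ly_l\ge3/8$ for $l\in Q(\sigma)$. Put

$$J^\pm=\{l\in J:\ \pm y_l>1/4\}.$$

Then $Q(\sigma)\subseteq J^+\cup J^-$, and $\sigma$ equals $+1$ on $J^+$ and $-1$ on $J^-$.

By (5), as $y$ ranges over $W$ there are at most $(2es/r)^r$ possible pairs $(J^+,J^-)$. A union bound gives

$$\Pr(|Q|\ge s/8)\le(256e)^r\,2^{-16r}<1/8.$$

So $\mathbb E|Q|\le s/4$, and the average of $p(i,J\setminus\{i\})$ over $i\in J$ is at most $1/2$.

Now choose uniformly at random an index $i$ and disjoint sets $I_1,\dots,I_h$, each consisting of $s-1$ other indices. Each $p(i,I_t)$ has expectation at most $1/2$, so some choice has $\sum_tp(i,I_t)\le h/2$. Signs on disjoint sets are independent. For this $i$, the probability in the lemma is therefore at most $\prod_tp(i,I_t)$, which is at most $2^{-h}$ by the AM–GM inequality. ∎

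**Lemma 4.** *For $d\ge25$ and $1\le j\le d$, there is a $j$-cover $\mathcal H$ with*

$$\log|\mathcal H|=O\big(d^2(\log d)^2/j\big).$$

*Proof.* Put $h=\lceil3\log d\rceil+1$. If $j<128h$, the halfspace cover suffices. Otherwise put

$$r=\lfloor j/(128h)\rfloor,\qquad R=\lfloor3d/r\rfloor,\qquad P=4d^6+1.$$

*Step 1: the family.* Represent residues modulo $P$ by integers in $[-2d^6,2d^6]$. Given $a_1,\dots,a_R\in\mathbb Z^d$ and $b\in B$, read the residues of $\langle a_1,b\rangle,\dots,\langle a_R,b\rangle$ in order. Put $b$ in $H(a_1,\dots,a_R)$ if some residue has absolute value greater than $d/2$ and the first such residue is positive.

Negating $b$ negates all residues, so each of these sets is disjoint from its negative. They depend only on the $a_q$ modulo $P$. Their number is thus at most $P^{dR}$, which has the required size. It remains to verify the second condition of Definition 2.

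*Step 2: a deletion process.* Fix $w_1,\dots,w_j$. Start with

$$S=\{b\in B:\ \langle w_i,b\rangle\ne0\text{ for all }i\},$$

and repeat the following while $S$ is nonempty. Put $\eta_i=\max_{b\in S}|\langle w_i,b\rangle|>0$, and define the linear map

$$z(b)=\big(\langle w_i,b\rangle/\eta_i\big)_{i\le j}.$$

Greedily select $b_1,b_2,\dots\in S$ so that each $z(b_t)$ is at distance greater than $1/(8j)$ from the span of $z(b_1),\dots,z(b_{t-1})$. Stop after $r$ selections, or earlier if no further selection is possible.

- **Wide step.** If $r$ vectors were selected, delete every $b\in S$ with $\|z(b)\|_1>d^{-4}$.
- **Thin step.** Otherwise, Lemma 3 applies to $z(S)$. Take the index $i$ it provides, and delete every $b\in S$ with $|z_i(b)|\ge1/2$.

Each step deletes a point attaining some $\eta_i$, so the process ends with $S$ empty. No signs $\sigma$ have been chosen so far.

*Step 3: there are fewer than $d^3$ thin steps.* Fix $i$. At each thin step that uses $i$, record a point attaining $\eta_i$. Each of these values of $\eta_i$ is less than half the previous one, so the recorded points have distinct subset sums. If there were $d^2$ of them, we would have $2^{d^2}\le(2d^2+1)^d$, which is false. Summing over $i\le j\le d$ proves the claim.

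By Lemma 3, a given thin step deletes a point of

$$K_\sigma=\mathrm{cell}(\sigma_1w_1,\dots,\sigma_jw_j)$$

for at most a $2^{-h}$ fraction of all $\sigma$. Since $d^32^{-h}<1$, we can fix $\sigma$ so that every point of $K_\sigma$ is deleted in a wide step.

*Step 4: there are at most $R$ wide steps.* Otherwise the wide steps select more than $3d$ vectors in total. Take the first $3d$. They have $(d+1)^{3d}$ formal linear combinations with coefficients in $\{0,\dots,d\}$. These take at most $(6d^2+1)^d<(d+1)^{3d}$ values. Hence the vectors satisfy a nontrivial integer relation whose coefficients have absolute value at most $d$.

Consider the earliest wide step that contributes a nonzero coefficient, and apply its map $z$ to the relation. The terms from this step sum to a vector of Euclidean norm greater than $1/(8j)\ge1/(8d)$. This follows from the selection rule, applied to the last of these terms with a nonzero coefficient.

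Every vector selected at a later step survived this one, so its image has norm at most $d^{-4}$. The later terms therefore have total norm at most $3d\cdot d\cdot d^{-4}<1/(8d)$. The relation cannot sum to zero, a contradiction.

*Step 5: covering $K_\sigma$.* For the $q$-th wide step, with scales $\eta_{q,i}$ and map $z^{(q)}$, let $a_q$ be obtained by rounding each coordinate of

$$d^5\sum_i\sigma_iw_i/\eta_{q,i}$$

to a nearest integer. If there are fewer than $R$ wide steps, set the remaining $a_q$ to zero.

Suppose $b\in K_\sigma$ is still present at the start of the $q$-th wide step. Its image $z^{(q)}(b)$ has sign pattern $\sigma$, so

$$\big|\langle a_q,b\rangle-d^5\|z^{(q)}(b)\|_1\big|\le d/2,\qquad0<\|z^{(q)}(b)\|_1\le j\le d.$$

Thus $-d/2<\langle a_q,b\rangle\le2d^6$, and this integer equals its own residue. If $b$ is deleted at this step, then moreover $\langle a_q,b\rangle>d-d/2=d/2$.

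Every $b\in K_\sigma$ is deleted at some wide step. Its residue exceeds $d/2$ at that step, and no earlier residue is below $-d/2$. Therefore $K_\sigma\subseteq H(a_1,\dots,a_R)$. ∎

*Proof of Theorem 2.* By Proposition 1, it suffices to bound $\rho$ from below. We give one graph for each of the three terms, and take the one of largest orientation rank. Adding isolated vertices does not change $\rho$, so graphs with at most $n$ vertices suffice.

*The term $k$.* There are $2^N$ tournaments on $k+1$ labeled vertices, where $N=\binom{k+1}2$, and all are $k$-degenerate. Let $m=\lfloor k/10\rfloor$, so that $m(k+1)\le N/5$. There are at most $2^{N/5}$ choices of the vectors $s_v\in\{0,1\}^m$.

For each choice, the quantities $A(u,v)$ with $u<v$ are $N$ linear forms in $m(k+1)$ real variables. By (5) and the entropy bound for binomial sums, they realize at most $\sum_{t\le N/5}\binom Nt\le2^{0.73N}$ tournaments. Since $2^{0.93N}<2^N$, some tournament has $\rho>k/10$.

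This already proves the theorem for bounded $n$. Assume from now on that $L=\log n$ is large, and let $c>0$ be a sufficiently small absolute constant.

*The term $\sqrt{\log n}$.* Apply Lemma 2 with $j=1$, $d=\lfloor c\sqrt L\rfloor$ and the halfspace cover. We obtain a 4-degenerate graph with $2^{O(d^2)}\le n$ vertices and $\rho>d$.

*The term $\mu(k,n)/\log\log n$.* Put

$$j=\min\{\lfloor k/4\rfloor,\lfloor L^{1/3}\rfloor\},\qquad d=\big\lfloor c\sqrt{jL}/\log L\big\rfloor.$$

For large $L$ we have $\max\{j,25\}\le d\le L$. Also

$$d^2(\log d)^2/j\le c^2L,\qquad jd\le cj^{3/2}\sqrt L\le cL.$$

Lemmas 2 and 4 give a $k$-degenerate graph with $2^{O(cL)}\le n$ vertices and $\rho>d$. Finally, $\sqrt{jL}=\Omega(\mu(k,n))$, so $d=\Omega(\mu(k,n)/\log\log n)$. ∎
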